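# MATROID PARITY DUALITY: A COUNTEREXAMPLE, AND A SHORT PROOF OF LOVÁSZ'S FORMULA FOR LINEAR MATROIDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of Lawler's 1971 memorandum on matroid parity equates, in every matroid, the largest size of an independent parity set with the least rank of a parity covering. That theorem is false, so it cannot be proved at its stated strength. It fails for a graphic matroid with six elements, and the ratio between its two sides is unbounded.

For matroids represented over a field, a correct min-max theorem was found by Lovász. We give a short, self-contained proof of Lovász's theorem, valid over every field. The optimal partition is read off from the column space of a generic alternating matrix. The proof uses no augmenting sequences, blossoms, or double circuits.

## 1. PROBLEM DEFINITION

Consider a matroid on a finite set $E$, with rank function $r$, whose elements are divided into pairs $\{e,\bar e\}$. A *parity set* is a union of pairs. The *matroid parity problem* asks for a largest independent parity set.

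Lawler [11] states a min-max theorem for this problem (his Theorem 7.3), and derives it from an algorithm said to need only polynomially many independence tests. Both claims are made for arbitrary matroids, and both are false. Section 2 gives a counterexample to the theorem. Section 6 recalls the argument of Lovász [14] and of Jensen and Korte [10], which excludes the algorithm and also any replacement theorem for all matroids whose dual solutions can be checked by polynomially many rank evaluations.

What we prove instead is Lovász's min-max theorem [13] for *linear* matroids (Theorem 5.2). Its combinatorial proofs [13], [15, Ch. 11], [17, Ch. 43] rest on double circuits and on exchanges among matchings. Unlike ours, they extend to some nonlinear matroids [1]. Other proofs come from the analysis of algorithms [4], [16], and Szigeti [18] gives a simpler treatment of the graphic case. The work closest to ours is that of Geelen and Iwata [8], who obtain a more general rank formula by splitting a mixed skew-symmetric matrix into summands.

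Three ingredients below are borrowed. The matrix of Section 3 and its rank are due to Lovász [12], following Tutte [19]. The induction of Section 5 is the usual one [13], [17]. The grouping of pairs in Section 4 is modelled on the matroidal proof of Gallai's lemma [5], [15]; compare [7], [8]. Our contribution is the three-step argument of Section 4, which replaces the difficult part of the earlier proofs and is, as far as we know, new.

We now fix notation for the linear problem. Let $F$ be any field and $V=F^d$. Index the pairs by a finite set $P$, and let pair $i$ be represented by vectors $a_i,b_i\in V$, spanning a subspace $L_i$. For $Q\subseteq P$ put
$$L(Q)=\sum_{i\in Q}L_i .$$
Call $Q$ a *matching* if $\dim L(Q)=2|Q|$, and let $\nu$ be the maximum size of a matching. A largest independent parity set thus has $2\nu$ elements.

When the field is enlarged, we keep the same symbol for a subspace and for its span over the larger field. This preserves dimensions, sums and intersections.

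## 2. PARITY COVERINGS AND AUGMENTING SEQUENCES

We use the definitions of [11, Section 7]. For $A\subseteq E$, let $\mathrm{par}(A)$ be the least parity set containing $A$, and put
$$\tilde A=\{e\in A\mid \bar e\notin A\},\qquad r^*(A)=2\left\lfloor \frac{r(A)+r(\tilde A)}{2}\right\rfloor .$$
Sets $A_1,\dots,A_m$ form a *parity covering* if $\bigcup_j\mathrm{par}(A_j)=E$. The *rank* of the covering is $\sum_j r^*(A_j)$. Theorem 7.3 of [11] asserts that the least such rank equals the largest size of an independent parity set.

**Theorem 2.1**

For each $n\ge1$ there is a graphic matroid with $n$ pairs in which a largest independent parity set has 2 elements, while the least rank of a parity covering is $2\lceil n/2\rceil$. Hence Theorem 7.3 of [11] fails for every $n\ge3$.

*Proof:*

Take the graph $K_{2,n}$ with nodes $s,t,v_1,\dots,v_n$, and pair the arc $sv_i$ with the arc $v_it$. One pair is a forest, and any two pairs form a cycle. This proves the first assertion.

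Let $A$ contain $k$ whole pairs and exactly one arc from each of $h$ further pairs. Those $h$ arcs are pendant in $A$, so $r(\tilde A)=h$. If $k=0$, then $r^*(A)=2h$. If $k\ge1$, then $r(A)=k+1+h$, so $r^*(A)\ge k+2h$. In both cases $r^*(A)\ge k+h$, which is the number of pairs in $\mathrm{par}(A)$.

The rank of a covering is therefore an even number at least $n$. The covering by the single set $E$ has rank $2\lfloor (n+1)/2\rfloor=2\lceil n/2\rceil$. ∎

The example shows what parity coverings overlook. In the usual representation of this matroid, every $L_i$ contains the vector of the absent arc $st$. That vector is the obstruction to choosing two pairs, but it is not an element of $E$.

The argument of [11] already fails at its Theorem 3.1. This promises, for any independent parity set $I$ that is not maximum, an augmenting sequence of distinct elements $(e_1,\bar e_1,\dots,e_m,\bar e_m)$ with $m$ odd. The pairs lie alternately outside and inside $I$, and exchanging them all must give an independent set. If $m\ge3$, condition (3.3) of [11] also forces $e_3$ into the span of $I+e_1$.

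Take the graph on nodes $0,\dots,4$ with the three pairs
$$I=\{01,02\},\qquad \{03,31\},\qquad \{04,42\}.$$
The last two pairs together form a path, so $I$ is not maximum. Each of them closes a triangle with $I$, so $m=1$ is impossible. If $m=3$, we may assume by symmetry that $e_1$ meets node 3 and $e_3$ meets node 4. No arc of $I+e_1$ meets node 4, so $e_3$ is not in its span. Thus no augmenting sequence exists.

## 3. REDUCTION TO MATRIX RANK

A square matrix $T$ is *alternating* if $T^\top=-T$ and its diagonal is zero. We use two textbook facts about such matrices, valid over any field.

(3.1) We have $u^\top Tu=0$ for all $u$. The kernel and the column space of $T$ are each other's annihilators under the form $u^\top v$.

(3.2) The rank of $T$ is an even number $2k$, and $T$ has a nonsingular principal submatrix of order $2k$. The determinant of that submatrix is the square of its Pfaffian, a homogeneous polynomial of degree $k$ in its entries.

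For $z=(z_i)_{i\in P}$ with coordinates in an extension of $F$, define the alternating matrices
$$B_i=a_ib_i^\top-b_ia_i^\top,\qquad T(z)=\sum_{i\in P}z_iB_i,$$
and let $W(z)$ be the column space of $T(z)$. The columns of $B_i$ lie in $L_i$. We also note the following.

(3.3) If $T$ is alternating with column space $W$, and $\dim L_i=2$ and $L_i\cap W=0$, then $T+B_i$ has column space $W+L_i$.

To see this, choose $u$ annihilating $W$ and $a_i$, with $u^\top b_i=1$. Then $(T+B_i)u=a_i$, and $b_i$ is obtained similarly. So the column space of $T+B_i$ contains $L_i$, and hence also the columns of $T$.

Call $z$ *generic* over a field if its coordinates are algebraically independent over that field. A minor which vanishes at a generic point vanishes identically, so substituting other values for a generic $z$ cannot increase rank.

**Lemma 3.1**

Let $z$ be generic over a field $F'\supseteq F$. Then:

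(a) $\dim W(z)=2\nu$.

(b) $L_i\cap W(z)\ne0$ whenever $\dim L_i=2$.

(c) If $y\in W(z)$ has its coordinates in $F'$, then $y\in L(Q)$ for every maximum matching $Q$.

*Proof:*

Write $1_Q$ for the incidence vector of $Q$. If $Q$ is a matching, repeated use of (3.3) gives $W(1_Q)=L(Q)$. Hence $T(z)$ has rank $2k\ge2\nu$.

Let $f(z)$ be the Pfaffian of a nonsingular principal submatrix of order $2k$. Since $B_i$ has rank at most two, $f^2$ has degree at most two in $z_i$. So each monomial of $f$ has the form $\prod_{i\in Q}z_i$ with $|Q|=k$, and its coefficient is $f(1_Q)$. Choose $Q$ with $f(1_Q)\ne0$. Then $T(1_Q)$ has rank at least $2k$ and its columns lie in $L(Q)$. Thus $Q$ is a matching and $k\le\nu$, proving (a).

If (b) failed, (3.3) would show that replacing $z_i$ by $z_i+1$ increases the rank.

In (c), the matrix $[\,T(z)\mid y\,]$ has rank $2\nu$, and its minors are polynomials in $z$ over $F'$. So $[\,T(1_Q)\mid y\,]$ has rank at most $2\nu$. As $W(1_Q)=L(Q)$ already has dimension $2\nu$, it contains $y$. ∎

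## 4. ODD BLOCKS

The whole difficulty of the duality theorem lies in the following case.

**Lemma 4.1**

Suppose that no nonzero vector of $V$ lies in $L(Q)$ for every maximum matching $Q$. Then $P$ has a partition into blocks $P_1,\dots,P_m$ such that
$$\nu=\sum_{j=1}^m\left\lfloor \tfrac12\dim L(P_j)\right\rfloor .$$

*Proof:*

A pair with $\dim L_i<2$ belongs to no matching, and contributes zero as a block by itself. So assume that $\dim L_i=2$ for all $i$.

Take two disjoint families of indeterminates $x=(x_i)_{i\in P}$ and $x'=(x'_i)_{i\in P}$, and work over $F(x,x')$. The hypothesis and Lemma 3.1(c), with $F'=F(x)$, give:

(4.1) $W(x')$ contains no nonzero vector with coordinates in $F(x)$.

Call $z$ a *mixture* if each $z_i$ is either $x_i$ or $x'_i$. For any two mixtures $z,z'$, interchanging the appropriate indeterminates is a field automorphism which carries $W(z)$ to $W(z')$ and each $L_i$ to itself.

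By (4.1), no $L_i$ is contained in $W(x')$, and so none is contained in $W(z)$ for any mixture $z$. By Lemma 3.1(b), each $L_i$ therefore has a one-dimensional image modulo $W(z)$. *Put two pairs in the same block when their images coincide.* By the automorphisms, the resulting partition $P_1,\dots,P_m$ is the same for all mixtures. Set
$$U_j=L(P_j),\qquad H_j(z)=U_j\cap W(z).$$
The image of $U_j$ modulo $W(z)$ is one-dimensional, so

(4.2) $\dim H_j(z)=\dim U_j-1$.

*Step 1. The space $H_j(z)$ depends only on the coordinates $z_i$ with $i\in P_j$.*

Let mixtures $z,z'$ differ in a single coordinate $i\notin P_j$. Then $T(z')-T(z)$ is a multiple of $B_i$, so $W(z')\subseteq W(z)+L_i$. Since $U_j$ and $L_i$ have distinct one-dimensional images modulo $W(z)$,
$$H_j(z')\subseteq U_j\cap\bigl(W(z)+L_i\bigr)=H_j(z).$$
Equality follows from (4.2).

*Step 2. The sum $H_1(x)+\dots+H_m(x)$ is direct.*

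These spaces have bases over $F(x)$. If the sum is not direct, then after renumbering some nonzero $y$ with coordinates in $F(x)$ lies both in $H_1(x)$ and in $\sum_{j\ge2}H_j(x)$. Let $z$ agree with $x'$ on $P_1$ and with $x$ elsewhere. By Step 1,
$$y\in\sum_{j\ge2}H_j(z)\subseteq W(z).$$
As $y\in U_1$, a second use of Step 1 gives
$$y\in H_1(z)=H_1(x')\subseteq W(x'),$$
contrary to (4.1).

*Step 3. The columns of $T_j=\sum_{i\in P_j}x_iB_i$ lie in $H_j(x)$.*

Let $u\in\ker T(x)$, so that $u$ annihilates $W(x)$. If $u$ annihilates $U_j$, then $T_ju=0$. If not, (4.2) gives
$$H_j(x)=\{v\in U_j\mid u^\top v=0\},$$
and $T_ju$ is such a vector $v$ by (3.1). In either case $T_ju\in H_j(x)$.

But $\sum_jT_ju=T(x)u=0$, so Step 2 gives $T_ju=0$ for every $j$. Thus $\ker T(x)\subseteq\ker T_j$. By (3.1) the columns of $T_j$ lie in $W(x)$, and they also lie in $U_j$. This completes Step 3.

Lemma 3.1(a) and Steps 2 and 3 now yield
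$$2\nu=\operatorname{rank}T(x)\le\sum_j\operatorname{rank}T_j\le\sum_j\dim H_j(x)\le\dim W(x)=2\nu .$$
Equality holds throughout. So the numbers $\dim U_j-1=\operatorname{rank}T_j$ are even and have sum $2\nu$, as required. ∎

## 5. MIN-MAX DUALITY THEOREM

A *linear covering* consists of a subspace $K\subseteq V$ and a partition $P_1,\dots,P_m$ of $P$. Its *value* is
$$\dim K+\sum_{j=1}^m\left\lfloor\frac{\delta_j}{2}\right\rfloor,\qquad\text{where }\ \delta_j=\dim\bigl((L(P_j)+K)/K\bigr).$$
The subspace $K$ need not be spanned by elements of the matroid. In the example of Theorem 2.1, the span of the vector of $st$, together with the partition into single pairs, has value $1=\nu$.

**Lemma 5.1**

Every linear covering has value at least $\nu$.

*Proof:*

Let $Q$ be a matching, $Q_j=Q\cap P_j$, and $k_j=\dim(L(Q_j)\cap K)$. Then $2|Q_j|\le k_j+\delta_j$, whence $|Q_j|\le k_j+\lfloor\delta_j/2\rfloor$. The sum of the spaces $L(Q_j)$ is direct, so $\sum_jk_j\le\dim K$. Summing over $j$ gives the result. ∎

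**Theorem 5.2** (Linear Matroid Parity Duality Theorem, Lovász [13])

For any finite family of pairs of vectors in a finite-dimensional space over any field, the maximum size of a matching equals the minimum value of a linear covering.

*Proof:*

By Lemma 5.1, it suffices to find a covering of value at most $\nu$. We use induction on $\dim V$. If the hypothesis of Lemma 4.1 holds, as it does when $V=0$, take $K=0$ and the partition given by that lemma.

Otherwise some $p\neq0$ lies in $L(Q)$ for every maximum matching $Q$. Project all the vectors to $V/\langle p\rangle$. Every matching of the projected problem is a matching of the original, and no maximum matching of the original remains a matching. By induction, the projected problem has a covering of value at most $\nu-1$. Keep its partition and replace its subspace by the preimage in $V$. This raises $\dim K$ by one and leaves every $\delta_j$ unchanged. ∎

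Lawler draws two known theorems of Edmonds as corollaries. The proof above recovers the first in full, and the second for matroids represented over a common field.

In an *odd-set covering* of the arcs of a graph, a single node costs one and covers the arcs meeting it. A set of $2k+1\ge3$ nodes costs $k$ and covers the arcs inside it.

**Corollary 5.3** (Odd-Set Covering Theorem [2])

In a loopless graph, the maximum size of a matching equals the least cost of an odd-set covering.

*Proof:*

No set covers more arcs of a matching than its cost, so we need only find a covering of cost at most $\nu$.

Represent each arc by the unit vectors of its two ends. Every $L(Q)$ is a coordinate subspace, so at each stage of the induction $p$ may be taken to be a unit vector. We obtain a node set $X$ and a partition with
$$\nu=|X|+\sum_j\lfloor |N_j|/2\rfloor,$$
where $N_j$ is the set of nodes outside $X$ which meet an arc of $P_j$. Every arc meets $X$ or lies inside some $N_j$.

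Take the nodes of $X$ as singletons, discard each $N_j$ with fewer than two nodes, and keep the other odd sets $N_j$. From each remaining even $N_j$, split off one node as a singleton, and keep the rest if it has at least three nodes. This covering has cost $\nu$. ∎

**Corollary 5.4** (Matroid Intersection Duality Theorem [3], linear case)

Let two matroids on $P$, with rank functions $r_1,r_2$, be represented over the same field. The maximum size of a common independent set equals the minimum of $r_1(E_1)+r_2(E_2)$ over all $E_1\cup E_2=P$.

*Proof:*

A common independent set has at most $r_1(E_1)$ elements in $E_1$ and at most $r_2(E_2)$ in $E_2$, which gives one inequality.

For the other, let the representations be $a_i\in V_1$ and $b_i\in V_2$, and take $V=V_1\oplus V_2$. The matchings are the common independent sets. Every $L(Q)$ splits along this direct sum, so $p$ may always be chosen in one summand. Hence $K=K_1\oplus K_2$ and $\delta_j=\alpha_j+\beta_j$, where $\alpha_j$ and $\beta_j$ are the ranks of $P_j$ in $V_1/K_1$ and $V_2/K_2$.

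Put $P_j$ into $E_1$ if $\alpha_j\le\beta_j$, and into $E_2$ otherwise. Then
$$r_1(E_1)+r_2(E_2)\le\dim K+\sum_j\min(\alpha_j,\beta_j)\le\nu .\qquad∎$$

## 6. COMPLEXITY OF THE PARITY PROBLEM

We claim no new algorithm. Polynomial algorithms for represented matroids are given in [14], [4], [16], and recently in [9]; fast randomized ones are given in [6]. For arbitrary matroids there is the following known obstruction, whose proof we include for completeness.

**Theorem 6.1** (Lovász [14]; Jensen and Korte [10])

For each $k\ge1$ there is a matroid with $2k$ pairs which has no independent parity set of $2k$ elements, but for which this cannot be certified, among all matroids, by fewer than $\binom{2k}{k}$ rank evaluations or independence tests.

*Proof:*

Let the independent sets of $M_0$ be all sets of fewer than $2k$ elements, together with all sets of $2k$ elements that are not parity sets. For a parity set $J$ of $2k$ elements, let $M_J$ have the same independent sets and also $J$.

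These are matroids. The exchange axiom needs checking only for independent sets $I,I'$ of sizes $2k-1$ and $2k$, and it is immediate if $I\subset I'$. Otherwise $I'-I$ has at least two elements, and at most one of them completes $I$ to a parity set.

The rank functions of $M_0$ and $M_J$ differ only at $J$, since every proper superset of $J$ contains a non-parity set of $2k$ elements. So any list of queries to $M_0$ which omits one of the $\binom{2k}{k}$ sets $J$ receives the same answers from $M_J$, in which $J$ is independent. ∎

In particular, a correct deterministic algorithm for arbitrary matroids must make exponentially many independence tests on $M_0$. The polynomial bound of [11, Section 8] cannot hold for such an algorithm.
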